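\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\operatorname{cost}}

\title{Robust Monitoring of Stealthy Diffusion on Minor-Free Networks:\\ The VC-Dimension Is Linear in the Attacker's Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Tang's $(\alpha,\beta)$-Monitoring game, an attacker picks $c_1$ seeds and manipulates $c_2$ edges of an $n$-node network. The attack succeeds if it can reach $\alpha$ nodes and infects no monitor before it reaches $\beta$. We ask how many monitors are needed when the attacker can see them. Our main theorem concerns directed networks that exclude a fixed minor: for any fixed positive edge delays, the sets that some attack has infected at some moment form a family of VC-dimension $O(c)$, where $c=c_1+c_2$. It follows that on these networks, for $c_1<\beta\le\alpha$, a fixed set of $O(\frac n\beta(c\log\frac{2n}\beta+\log\frac1\delta))$ monitors wins with probability at least $1-\delta$. The set can be sampled without knowing the propagation probabilities, and it works even if the attacker knows all coin flips in advance. For that attacker the bound is optimal when $c_2=O(c_1)$. For deterministic diffusion we obtain the optimal bound $O(cn/\beta)$. Among network classes closed under subdivision, bounds independent of network size hold only for those that exclude a minor.
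\end{abstract}

\section{Introduction}

A worm, a contaminant or a disease spreads through a network, and a defender wants to notice it while it is still small. Tang \cite{tang} modeled this task as the $(\alpha,\beta)$-Monitoring game. Its attacker chooses $c_1$ seeds and also changes the propagation probabilities of $c_2$ edges. An outbreak can therefore be steered around the monitors.

The solution proposed in \cite{tang} is a mixed strategy, computed with an oracle that enumerates $n^{O(c)}$ attacks, where $c=c_1+c_2$. A mixed strategy helps only as long as the deployed set stays secret, which is hard to ensure for monitors that remain in place for years. This leaves a basic question. \emph{How many monitors are needed when the attacker knows where they are, and how much does each manipulated edge add to that number?} A union bound over the attacks gives an answer that grows with $\log n$, even when $\beta$ is a constant fraction of $n$.

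We remove this dependence for all directed networks that exclude a fixed minor. These include planar networks, networks of bounded genus or treewidth, and any of these with a bounded number of added hubs. Shortest-path balls in one such network are known to have bounded VC-dimension. The known proofs exchange the tails of two shortest paths that meet. That step fails here, because each attack runs in its own modified network and may have blocked the tail it would receive. We choose an attack at random and build a Voronoi diagram in which every node pays, in probability, for its chance of being tampered with. Paths in this diagram are rarely blocked, and that is enough for a counting argument.

Our results are as follows. In (1)--(4) the network excludes a fixed minor, on which the hidden constants depend.

(1) For any fixed positive delays, the infected sets that can arise under attacks of total budget $c$ have VC-dimension $O(c)$ (Theorem~\ref{thm:vc}). The dependence on $c$ is optimal.

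(2) If $c_1<\beta\le\alpha$, then $O(\frac n\beta(c\log\frac{2n}\beta+\log\frac1\delta))$ visible monitors win with probability at least $1-\delta$, for any joint law of the delays (Theorem~\ref{thm:random}). They are found by sampling nodes according to degree, with no attacker oracle.

(3) Any mixed strategy with $k$ monitors can be replaced by one visible set of $O(\frac{ck}\delta\log\frac{2k}\delta)$ monitors that loses at most $\delta$ in utility against every attack of \cite{tang}. For independent cascades and constant $c$, such a set within $\delta$ of the optimal mixed value can be found in randomized polynomial time (Theorem~\ref{thm:pure}).

(4) For deterministic diffusion and $c_1<\beta\le\alpha$, there are $O(cn/\beta)$ monitors that stop every attack (Theorem~\ref{thm:det}). The same theorem extends the packing--covering theorem for balls \cite{bousquet} to balls with manipulated edges.

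(5) The bound in (4) is optimal on planar networks. So is the bound in (2), if the attacker knows the coin flips and $c_2=O(c_1)$ (Theorem~\ref{thm:lower}). For the original attacker, (2) is optimal up to a factor $O(\log(2n/\beta))$, and we do not close that gap. For classes closed under subdivision, excluding a minor is necessary (Theorem~\ref{thm:minor}).

\section{Related Work}

Haghtalab et al.\ \cite{haghtalab} introduced the monitoring of stealthy diffusion toward a target. On general networks with an adversarial seed, they show that efficient algorithms need a budget overhead at least logarithmic in the number of possible seeds. Tang \cite{tang} added the thresholds $\alpha,\beta$, mixed strategies and edge manipulation, the last following the interval model of He and Kempe \cite{hekempe}. These papers optimize a given budget. We bound the budget that is needed.

The idea of placing detectors by bounding a VC-dimension in terms of the adversary's budget is due to Kleinberg \cite{kleinberg}. His bounds for connectivity under failures were improved by Feige and Mahdian \cite{feige}, and extended to strong components of digraphs by Anand et al.\ \cite{anand}. These results hold in all graphs, but they concern which nodes are reached eventually. Early detection also depends on the order in which nodes are reached.

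That order has been studied without failures. Balls in $K_h$-minor-free graphs have VC-dimension at most $h-1$ \cite{chepoi,bt}, also with directions and weights \cite{le,kz}. Bousquet et al.\ \cite{bousquet} proved that the covering number of a family of balls in an undirected minor-free graph is linear in its packing number. Browne and Chang \cite{browne} contract Voronoi cells to obtain sparse supports for directed balls, which give linear-size $\epsilon$-nets by the method of Pyrga and Ray \cite{pyrga}. We borrow the idea of contracting Voronoi cells to a minor from this literature. In those set systems all balls belong to one metric. We know of no earlier bound independent of $n$ on the VC-dimension when each ball may delete its own edges, even for one deleted edge in a planar graph.

\section{Diffusion Model and Problem Formulation}

\subsection{Network and Diffusion Model}
The network is a digraph $G=(V,E)$ with $n$ nodes and $m$ edges, without loops or parallel edges. Opposite edges are allowed. Fix $D\ge1$ such that every simple minor $H$ of the underlying undirected graph has at most $D|V(H)|$ edges. In particular $m\le 2Dn$. We may take $D=3$ for planar graphs and $D=O(h\sqrt{\log h})$ for $K_h$-minor-free graphs \cite{kostochka,thomason}. From here on, $O(\cdot)$ hides only absolute constants.

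Nature draws \emph{delays} $\ell\in(0,\infty]^E$. Given seeds $S$, the infection time of a node is its shortest-path distance from $S$. In the Independent Cascade (IC) model the delays are independent, with $\ell_e=1$ with probability $p_e$ and $\ell_e=\infty$ otherwise \cite{kkt}. Geometric delays give the repeated IC model. Unless we say otherwise, the joint law of the delays is arbitrary. The diffusion is \emph{deterministic} if $\ell$ is fixed.

\subsection{The Game with Visible Monitors}
\textbf{Attacker's Strategies.} An attack selects at most $c_1$ seeds, where $c_1\ge1$, and replaces $\ell$ by a vector $\ell'\in(0,\infty]^E$ that differs from $\ell$ on at most $c_2$ edges. Put $c=c_1+c_2$.

An \emph{ordinary} attack $\theta$ is one from \cite{tang}. It fixes the seeds, at most $c_2$ edges, and a new probability for each of these edges from a prescribed closed interval $I_e$. We obtain $\ell'$ by redrawing the delays of these edges independently with the new probabilities. A \emph{clairvoyant} attacker chooses the seeds and $\ell'$ after seeing $\ell$, and can therefore imitate every ordinary attack.

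\textbf{Defender's Strategies.} The defender picks a set $M\subseteq V$, which the attacker sees. Let $\tau(v)$ be the infection time of $v$ under the attack. The \emph{window} of the outbreak is
\[
X=\{v:\tau(v)<\infty,\ |\{u:\tau(u)\le\tau(v)\}|<\beta\}.
\]
The attacker wins if at least $\alpha$ nodes have finite infection time and $X\cap M=\emptyset$. Ties thus favor the attacker: an alarm in the round in which the count reaches $\beta$ is too late.

\textbf{Utility.} Let $\rho_\theta(M)$ be the probability that the defender wins against $\theta$. For a distribution $\mathbf x$ over monitor sets, $\rho_\theta(\mathbf x)$ denotes the average of $\rho_\theta(M)$. The value studied in \cite{tang} is $\mathrm{OPT}_k=\max_{\mathbf x}\min_\theta\rho_\theta(\mathbf x)$, where $\theta$ is ordinary and $\mathbf x$ uses sets of at most $k$ nodes, $1\le k\le n$.

\subsection{Snapshots}
Seeds and manipulated edges can be treated in the same way, since each breaks the shortest-path equation at one node.

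\begin{definition}[Snapshot]
Fix $\ell$. For $\tau:V\to\mathbb R\cup\{\infty\}$, let $Z(\tau)$ be the set of \emph{exceptional} nodes $v$, at which the equation
\begin{equation}\label{eq:bellman}
\tau(v)=\min_{(u,v)\in E}\bigl(\tau(u)+\ell_{uv}\bigr)
\end{equation}
fails. Here $\min\emptyset=\infty$. A \emph{$c$-snapshot} is a set $\{v:\tau(v)\le0\}$ with $|Z(\tau)|\le c$. For $X\subseteq V$, let $\cost(X)$ be the least $c$ for which $X$ is a $c$-snapshot.
\end{definition}

Every set has cost at most $n$, and $\tau\equiv\infty$ shows that $\cost(\emptyset)=0$. The definition also covers deleted nodes and seeds released at different times, at one unit each.

\begin{lemma}\label{lem:basic}
For fixed $\ell$, the set infected by any attack at any moment is a $c$-snapshot, and so is the window. Moreover, $\cost(X\cup Y)\le\cost(X)+\cost(Y)$ for all $X,Y\subseteq V$.
\end{lemma}
\emph{Proof:} Infection times satisfy (\ref{eq:bellman}) except at seeds and at heads of manipulated edges. Adding a constant to $\tau$ does not change $Z(\tau)$, so every set $\{\tau\le s\}$ with $s$ real is a $c$-snapshot. The window is such a set. Finally, if $\tau$ and $\tau'$ both satisfy (\ref{eq:bellman}) at $v$, then so does $\min(\tau,\tau')$. $\Box$

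\section{The Dimension of Snapshots}

A family of sets \emph{shatters} $T$ if every subset of $T$ is the intersection of $T$ with a member of the family. Its VC-dimension is the largest size of a shattered set. In this section we fix $\ell$, an integer $c\ge1$, and a set $T$ of $d$ nodes shattered by the $c$-snapshots. Our goal is to bound $d$.

\subsection{A Random Attack}
For each $A\subseteq T$ choose $\tau_A$ with $|Z(\tau_A)|\le c$ and $\{t\in T:\tau_A(t)\le0\}=A$. Let $\eta>0$ be smaller than every positive value $\tau_A(t)$. Form a random set $A$ by including each $t\in T$ independently with probability
\[
\sigma=\frac1{8D}.
\]
Let $U$ be independent of $A$ and uniform on $[0,\eta]$. Put $\tau=\tau_A-U$ and $Z=Z(\tau)=Z(\tau_A)$. For $t\in T$ we still have $\tau(t)\le0$ exactly when $t\in A$. Define
\[
q(v)=\Pr[v\in Z],\qquad F_v(x)=\Pr[\tau(v)\le x].
\]
Then $\sum_vq(v)\le c$. Each $F_v$ is nondecreasing, vanishes for sufficiently negative $x$, and is continuous because of the shift $U$. We set $F_v(-\infty)=0$.

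\subsection{Deadlines}
Algorithm~\ref{alg:deadline} assigns two deterministic deadlines $b(v)\le a(v)$ to every node. It is Dijkstra's algorithm run backward from $T$, with one change: before a deadline is passed on from $v$, it is tightened by $(8D+1)q(v)$ units of probability. The algorithm is used only in the analysis.

\begin{algorithm}[h]
\caption{Deadline Assignment}\label{alg:deadline}
\begin{algorithmic}[1]
\STATE Set $a(t)=0$ for $t\in T$, $a(v)=-\infty$ for $v\notin T$, and $b\equiv-\infty$.
\WHILE{some unprocessed node has a finite value of $a$}
\STATE Pick such a node $v$ with the largest $a(v)$ and mark it processed.
\IF{$F_v(a(v))>(8D+1)q(v)$}
\STATE Choose a real $b(v)\le a(v)$ with $F_v(b(v))=F_v(a(v))-(8D+1)q(v)$.
\STATE For each $(u,v)\in E$ with $b(v)-\ell_{uv}>a(u)$, set $a(u)=b(v)-\ell_{uv}$ and make $v$ the parent of $u$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

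The value in line 5 exists by continuity. Since $b(v)-\ell_{uv}<a(v)$, nodes are processed in nonincreasing order of $a$. Hence line 6 never changes a processed node or a node of $T$. At termination,
\begin{equation}\label{eq:deadline}
a(u)\ge b(v)-\ell_{uv}\qquad\text{for all }(u,v)\in E,
\end{equation}
with equality and finite values when $v$ is the parent of $u$. The value of $a$ increases strictly from child to parent. So the nodes with finite $a$ form a forest whose roots are the nodes of $T$. The tree rooted at $t$ is the \emph{cell} $V_t$.

Call $v$ \emph{early} if $\tau(v)\le a(v)$, and \emph{marginal} if $b(v)<\tau(v)\le a(v)$. Every early node lies in a cell, and a root $t$ is early exactly when $t\in A$. Whichever way the test in line 4 comes out,
\begin{equation}\label{eq:marginal}
\Pr[v\text{ is marginal}]\le(8D+1)q(v).
\end{equation}

\begin{lemma}\label{lem:step}
In every outcome, the following hold for each $v\notin Z$.

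(i) If $v$ has an early child, then $\tau(v)\le b(v)$. In particular $v$ is early.

(ii) If $v$ is early and not marginal, then $v$ has an early in-neighbor $u$ with $\tau(u)<\tau(v)$.
\end{lemma}
\emph{Proof:} For an early child $u$ we have $\tau(v)\le\tau(u)+\ell_{uv}\le a(u)+\ell_{uv}=b(v)$, which gives (i). For (ii), let $u$ attain the minimum in (\ref{eq:bellman}). Then $\tau(u)=\tau(v)-\ell_{uv}\le b(v)-\ell_{uv}\le a(u)$ by (\ref{eq:deadline}), and $\ell_{uv}>0$. $\Box$

The tightening makes every path of the forest unlikely to be tampered with. For a forest node $u$, let $Q(u)$ be the sum of $q(v)$ over the proper ancestors $v$ of $u$.

\begin{lemma}\label{lem:path}
Every forest node $u$ has $Q(u)\le\sigma^2$.
\end{lemma}
\emph{Proof:} If $v$ is the parent of $w$, then Lemma~\ref{lem:step}(i) and line 5 give
\[
F_w(a(w))\le F_v(b(v))+q(v)=F_v(a(v))-8Dq(v).
\]
Sum these inequalities along the path from $u$ to its root $t$. Since $F_t(0)=\sigma$, we get $0\le F_u(a(u))\le\sigma-8DQ(u)$. Thus $Q(u)\le\sigma/(8D)=\sigma^2$. $\Box$

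\subsection{The Damage Done by Exceptional Nodes}
One exceptional node can cut a large subtree off from its root, and that subtree may touch many other cells. We show that this effect is small on average. Call a forest node \emph{internal} if it has a child. For an internal node $z$, let $\Gamma(z)$ be the set of $t\in T$ such that $z\notin V_t$ and some edge of $G$ goes from the subtree rooted at $z$ into $V_t$.

\begin{lemma}\label{lem:damage}
$\sum_{z\text{ internal}}q(z)\,|\Gamma(z)|\le2D(\sigma^2d+c)$.
\end{lemma}
\emph{Proof:} Give each internal node $z$ the interval $J_z=[Q(z),Q(z)+q(z))$. Lemma~\ref{lem:path}, applied to a child of $z$, shows that $J_z\subseteq[0,\sigma^2)$. For $y\in[0,\sigma^2)$ let $K_y=\{z:y\in J_z\}$. The intervals of a node and of any proper ancestor are disjoint. Hence the subtrees rooted at the nodes of $K_y$ are disjoint.

Removing these subtrees from a cell leaves a connected or empty set. Contract each subtree and each nonempty remainder, and delete the nodes outside the forest. The resulting simple minor has at most $d+|K_y|$ nodes, each of which comes from a single cell. The subtree of $z\in K_y$ has a neighbor inside $V_t$ for every $t\in\Gamma(z)$, so its degree is at least $|\Gamma(z)|$. Therefore
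\[
\sum_{z\in K_y}|\Gamma(z)|\le2D(d+|K_y|).
\]
Integrate over $y\in[0,\sigma^2)$, using that $J_z$ has length $q(z)$ and $\sum_zq(z)\le c$. $\Box$

\subsection{Putting It Together}

\begin{theorem}\label{thm:vc}
For every $\ell\in(0,\infty]^E$ and every integer $c\ge1$, the $c$-snapshots of $G$ have VC-dimension at most $192D^2c$.
\end{theorem}
\emph{Proof:} We claim that, in every outcome, each $t\in A$ satisfies at least one of the following.

(a) The cell $V_t$ contains an exceptional or marginal node.

(b) An edge of $G$ joins $V_t$ to another cell $V_{t'}$ with $t'\in A$.

(c) We have $t\in\Gamma(z)$ for some internal node $z\in Z$.

Suppose (a) fails. Start at the early node $t$ and apply Lemma~\ref{lem:step}(ii) for as long as the current node is in $V_t$. Since $\tau$ decreases strictly, the walk leaves $V_t$. We obtain an early node $u$ that lies in another cell $V_{t'}$ and has an edge into $V_t$. If a proper ancestor of $u$ is exceptional, then (c) holds. Otherwise repeated use of Lemma~\ref{lem:step}(i) shows that $t'$ is early, and (b) holds. This proves the claim.

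We now take expectations. The cells are disjoint, so by (\ref{eq:marginal}) case (a) contributes at most $c+(8D+1)c$. Contracting the cells shows that there are at most $2Dd$ ordered pairs of adjacent cells. Both roots of such a pair lie in $A$ with probability $\sigma^2$, so case (b) contributes at most $2D\sigma^2d$. Lemma~\ref{lem:damage} bounds case (c). Hence
\[
\sigma d=\mathbb E|A|\le(8D+2)c+2D\sigma^2d+2D(\sigma^2d+c)=(10D+2)c+\frac{\sigma d}2 .
\]
It follows that $d\le16D(10D+2)c\le192D^2c$. $\Box$

For $K_h$-minor-free networks the bound is $O(ch^2\log h)$. It cannot be lowered below $c(h-2)$. To see this, take $h-2$ sinks and, for each set of sinks, a source with unit-delay edges to that set. This graph has treewidth at most $h-2$ and hence no $K_h$ minor. In $c$ disjoint copies, the $c$-snapshots shatter the set of all sinks.

\section{Monitoring Strategies}

Let $\mu$ be a probability distribution on $V$. A set $M$ is an \emph{$\epsilon$-net for $\ell$} if it meets every $c$-snapshot $X$ of $\ell$ with $\mu(X)\ge\epsilon$. We use the $\epsilon$-net theorem \cite{hw,behw}: for a family of VC-dimension at most $d$ and $\epsilon,\delta\in(0,1]$, a set of $O(\frac1\epsilon(d\log\frac2\epsilon+\log\frac2\delta))$ independent samples from $\mu$ meets all members of measure at least $\epsilon$, with probability at least $1-\delta$. For a sufficiently large absolute constant $C$, put
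\[
N(\epsilon,\delta)=\Bigl\lceil\frac C\epsilon\Bigl(D^2c\log\frac2\epsilon+\log\frac2\delta\Bigr)\Bigr\rceil .
\]

\begin{lemma}\label{lem:net}
Fix any law of $\ell$, and let $M$ consist of $N(\epsilon,\delta)$ independent samples from $\mu$. With probability at least $1-\delta$ over $M$, we have $\Pr_\ell[M\text{ is not an $\epsilon$-net for }\ell]\le\delta$.
\end{lemma}
\emph{Proof:} By Theorem~\ref{thm:vc} and the $\epsilon$-net theorem, $M$ fails for each fixed $\ell$ with probability at most $\delta^2$. Average over $\ell$ and apply Markov's inequality. $\Box$

\subsection{Sampling by Degree}
Algorithm~\ref{alg:sample} does not read the propagation probabilities or the intervals $I_e$. Its degree weights account for the round in which the outbreak jumps past $\beta$.

\begin{algorithm}[h]
\caption{Degree-Based Monitor Selection}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Set $\mu(v)=(1+\mathrm{outdeg}(v))/(n+m)$ and $\epsilon=\beta/(n+m)$.
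\STATE Return the set $M$ of $N(\epsilon,\delta)$ independent samples from $\mu$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:heavy}
Let $c_1<\beta\le\alpha$, and take $\mu,\epsilon$ from Algorithm~\ref{alg:sample}. If an outbreak reaches $\alpha$ nodes, then its window $X$ has $\mu(X)\ge\epsilon$.
\end{lemma}
\emph{Proof:} Let $s$ be the $\beta$-th smallest infection time. Then $0<s<\infty$ and $X=\{v:\tau(v)<s\}$. Every node infected at time $s$ is an out-neighbor of a node in $X$. Hence $\sum_{v\in X}(1+\mathrm{outdeg}(v))\ge|\{v:\tau(v)\le s\}|\ge\beta$. $\Box$

\begin{theorem}\label{thm:random}
Let $c_1<\beta\le\alpha\le n$ and $0<\delta<1$, and fix any law of the delays. Algorithm~\ref{alg:sample} returns
\[
O\Bigl(\frac{Dn}\beta\Bigl(D^2c\log\frac{2Dn}\beta+\log\frac1\delta\Bigr)\Bigr)
\]
monitors. With probability at least $1-\delta$, the returned set has utility at least $1-\delta$ against every attacker who sees it, including a clairvoyant one.
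\end{theorem}
\emph{Proof:} If $M$ is an $\epsilon$-net for $\ell$, then no attack wins under $\ell$, by Lemmas~\ref{lem:basic} and~\ref{lem:heavy}. Apply Lemma~\ref{lem:net} and use $n+m\le3Dn$. $\Box$

\subsection{From Mixed Strategies to Visible Monitors}
A particular network may need far fewer than $n/\beta$ secret monitors. The next theorem says that it then needs few visible ones as well. The proof follows the method of rounding a linear program by an $\epsilon$-net \cite{even}.

\begin{theorem}\label{thm:pure}
Let $\alpha,\beta$ be arbitrary and $0<\delta<1$.

(i) For every mixed strategy $\mathbf x$ with $k$ monitors there is a set $M$ of $O(\frac{D^2ck}\delta\log\frac{2k}\delta)$ nodes such that $\rho_\theta(M)\ge\rho_\theta(\mathbf x)-\delta$ for all ordinary attacks $\theta$.

(ii) In the IC model, a set $M$ within the same size bound and with $\min_\theta\rho_\theta(M)\ge\mathrm{OPT}_k-\delta$, over ordinary $\theta$, can be found with probability at least $1-\delta$ in time polynomial in the input size, $n^c$ and $1/\delta$.
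\end{theorem}
\emph{Proof:} We obtain errors $O(\delta)$, which suffices after rescaling $\delta$. Let $P=\{\xi\in[0,1]^V:\sum_v\xi_v=k\}$. For an attack $\theta$, let $X$ be its random window, and let $B$ be the indicator that it infects fewer than $\alpha$ nodes. Define
\[
f_\theta(\xi)=\mathbb E\min\Bigl\{1,\ B+\sum_{v\in X}\xi_v\Bigr\}.
\]
The vector of marginal probabilities of $\mathbf x$ is dominated by some $\xi\in P$. By the union bound, this $\xi$ satisfies $f_\theta(\xi)\ge\rho_\theta(\mathbf x)$ for all $\theta$.

Given any $\xi\in P$, apply Lemma~\ref{lem:net} with $\mu=\xi/k$ and $\epsilon=\delta/k$. If $M$ is an $\epsilon$-net for $\ell$ and the defender loses, then $B=0$ and $\sum_{v\in X}\xi_v<\delta$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:round}
\rho_\theta(M)\ge f_\theta(\xi)-2\delta\qquad\text{for all }\theta.
\end{equation}
This proves (i).

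For (ii), note that $\rho_\theta(M)$ is affine in each edge probability, as observed in \cite{tang}. Its minimum is therefore attained in the set $\Theta_0$ of attacks that use only endpoints of the intervals, and $|\Theta_0|\le(n+1)^{c_1}(2m+1)^{c_2}$. Simulate each such attack $O(\delta^{-2}(n\log(2n/\delta)+\log|\Theta_0|))$ times, and let $\hat f_\theta$ be the empirical version of $f_\theta$.

Both functions are $1$-Lipschitz in the norm $\|\cdot\|_1$. Apply Hoeffding's inequality at all points of a grid of mesh $\delta/n$ in $[0,1]^V$. With probability at least $1-\delta$, we get $|\hat f_\theta-f_\theta|\le3\delta$ on $P$ for all $\theta\in\Theta_0$. Maximizing $\min_{\theta\in\Theta_0}\hat f_\theta$ over $P$ is a linear program, with an auxiliary variable for each simulation. Its solution $\xi$ has $f_\theta(\xi)\ge\mathrm{OPT}_k-6\delta$ for all $\theta\in\Theta_0$. Now apply (\ref{eq:round}). $\Box$

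\subsection{Improved Results for Deterministic Diffusion}
When $\ell$ is fixed, the logarithm can be removed. We use that Theorem~\ref{thm:vc} is linear in the budget and that cost is subadditive. A link between the dimension of unions and the size of nets was used for lower bounds in \cite{csikos}.

\begin{lemma}\label{lem:linear}
Fix $\ell$, a distribution $\mu$ on $V$ and a real $r\ge1$. There is a set $M$ of $O(D^2r)$ nodes such that every nonempty $X$ disjoint from $M$ has $\mu(X)<5\cost(X)/r$.
\end{lemma}
\emph{Proof:} Put $r_i=(2/3)^ir$, and let $j$ be the first index with $r_j<1$. We construct sets $V=R_0\supseteq R_1\supseteq\dots\supseteq R_j$ with $\mu(R_i)\le2^{-i}$.

Given $R_i$ with $i<j$, apply Theorem~\ref{thm:vc} with budget $\lfloor r_i\rfloor$, and the $\epsilon$-net theorem with $\epsilon=1/2$ to $\mu$ conditioned on $R_i$. This gives a set $M_i$ of $O(D^2r_i)$ nodes such that every $W$ of cost at most $r_i$ that avoids $M_i$ has $\mu(W\cap R_i)\le\mu(R_i)/2$. If $\mu(R_i)=0$, take $M_i=\emptyset$.

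Among all sets $W$ that avoid $M_i$, let $W_i$ maximize
\[
\mu(W\cap R_i)-\frac{2^{-i}}{r_i}\cost(W).
\]
The empty set scores $0$ and $\mu(R_i)\le2^{-i}$, so $\cost(W_i)\le r_i$. Hence $R_{i+1}=R_i\cap W_i$ has measure at most $2^{-i-1}$.

The set $M=\bigcup_{i<j}M_i$ has $O(D^2r)$ nodes. Let $X\neq\emptyset$ avoid $M$. Comparing $W_i$ with $W_i\cup X$ and using subadditivity gives
\[
\mu\bigl(X\cap(R_i\setminus R_{i+1})\bigr)\le\frac{2^{-i}}{r_i}\cost(X)=\Bigl(\frac34\Bigr)^i\frac{\cost(X)}r .
\]
Also $\mu(R_j)\le(2/3)^j<1/r$. Summing, $\mu(X)<(4\cost(X)+1)/r$. Finally $\cost(X)\ge1$, because a node at which $\tau$ attains a finite minimum is exceptional. $\Box$

The next lemma lets us compare the number of monitors with the number of disjoint outbreaks.

\begin{lemma}\label{lem:pairs}
Fix $\ell$, and let $X_1,\dots,X_s$ be $c$-snapshots, with repetitions allowed. There are at most $2Dcs$ pairs $\{i,j\}$ for which some node lies in $X_i$ and $X_j$ and in no other member of the list.
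\end{lemma}
\emph{Proof:} Let $\tau_i$ define $X_i$, and put $Z=\bigcup_iZ(\tau_i)$. Subtract small generic positive constants from the $\tau_i$. This preserves the sets $X_i$ and makes the finite values at each node distinct. At each node, rank the indices that have finite values in increasing order of value, and call the first one the \emph{leader}.

Let $v\notin Z$ and $\tau_j(v)<\infty$. A \emph{$j$-step} moves from $v$ to an in-neighbor $u$ with $\tau_j(v)=\tau_j(u)+\ell_{uv}$. It decreases $\tau_j$ strictly. Any index $i$ that is ahead of $j$ at $u$ is also ahead of $j$ at $v$, since $\tau_i(v)\le\tau_i(u)+\ell_{uv}$.

From each node outside $Z$ that has a leader $j$, choose one $j$-step. These steps form a forest on the nodes that have a leader. Its roots lie in $Z$, and the leader is constant on each tree. Contracting the trees shows that at most $D|Z|$ pairs of distinct indices lead at adjacent nodes.

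Now let $v$ lie in exactly $X_i$ and $X_j$, say with $i$ first and $j$ second at $v$. Take $j$-steps from $v$. Along the way only $i$ can be ahead of $j$. So either we step from a node led by $i$ to a node led by $j$, or we arrive at a node of $Z$ where $i$ is first and $j$ is second. The number of pairs is thus at most $(D+1)|Z|\le2Dcs$. $\Box$

\begin{theorem}\label{thm:det}
Fix the delays $\ell$.

(i) If $c_1<\beta\le\alpha\le n$, then some set of $O(D^3cn/\beta)$ monitors defeats every attack.

(ii) If a family of nonempty $c$-snapshots has no $\nu+1$ pairwise disjoint members, then some set of $O(D^3c^2\nu)$ nodes meets all its members.
\end{theorem}
\emph{Proof:} For (i), take $\mu$ and $\epsilon$ from Algorithm~\ref{alg:sample}, apply Lemma~\ref{lem:linear} with $r=5c/\epsilon$, and use Lemma~\ref{lem:heavy}.

For (ii), we may assume that the family is nonempty. Let $\nu^*\ge1$ be the common value of its fractional hitting and fractional packing programs. An optimal fractional hitting set divided by $\nu^*$ is a distribution under which every member has measure at least $1/\nu^*$. Lemma~\ref{lem:linear} with $r=5c\nu^*$ gives a hitting set of size $O(D^2c\nu^*)$.

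It remains to show that $\nu^*\le12Dc\nu$. We use Clarkson--Shor sampling \cite{clarkson}. Clearing denominators in an optimal fractional packing gives an integer $\Delta\ge2$ and a list of $s=\Delta\nu^*$ members that covers each node at most $\Delta$ times. Keep each entry independently with probability $1/\Delta$. Given two intersecting entries, fix a common node. They are the only kept entries containing it with probability at least $\Delta^{-2}(1-1/\Delta)^{\Delta-2}\ge1/(e\Delta^2)$.

By Lemma~\ref{lem:pairs}, this happens for at most $2Dcs/\Delta$ pairs in expectation. So the list has at most $2eDcs\Delta$ intersecting pairs. By Tur\'an's theorem it has at least $s/(1+4eDc\Delta)\ge\nu^*/(12Dc)$ pairwise disjoint entries. $\Box$

When $c_1<\beta$ and $c_1\ge1$ seeds are available, every outbreak that reaches $\alpha\ge1$ nodes has a nonempty window, so (ii) applies to these windows. Either $k+1$ of them are disjoint, in which case $k$ visible monitors cannot suffice, or $O(D^3c^2k)$ monitors stop every attack. For general families, the factor $c^2$ is optimal up to polylogarithmic factors. Indeed, unions of $c$ intervals of a directed path are $c$-snapshots, and their covering number can be $\Omega(c^2/\log^2c)$ times their packing number \cite{matousek}.

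\section{Lower Bounds}

Below, a \emph{grid} is the $w\times w$ square grid with both orientations of every edge. We use the following fact \cite[Section 11.3]{grimmett}. For undirected bond percolation with parameter $3/4$ there is $\gamma>0$ such that, with probability tending to $1$ as $w\to\infty$, the grid has at least $\gamma w$ edge-disjoint open left--right crossings. Put $\kappa=\gamma/16$.

\begin{lemma}\label{lem:grid}
Consider IC with $p_e=3/4$ on a sufficiently large grid containing at most $j\le\kappa w$ monitors. There is a seed whose outbreak, with probability at least $\kappa2^{-8j}$, infects at least $\kappa w^2$ nodes and no monitor.
\end{lemma}
\emph{Proof:} Consider bond percolation first. With probability at least $1/2$ there are $\gamma w$ edge-disjoint open crossings in each of the two directions. A node lies on at most four crossings of each family, so at least half of each family avoids the monitors. Every horizontal crossing meets every vertical one. The surviving crossings therefore lie in one cluster of the grid with the monitors deleted, and this cluster has at least $(\gamma w/2)\cdot w/4=2\kappa w^2$ nodes. By averaging, some fixed node lies in such a cluster with probability at least $\kappa$.

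On the grid with the monitors deleted, the IC outbreak from this node has the same law as its cluster, because the exploration tests each undirected edge at most once. Independently, all edges entering monitors are blocked with probability at least $4^{-4j}$. $\Box$

\begin{theorem}\label{thm:lower}
Let $c_1\ge1$, $c_2\ge0$ and $0<\delta\le\kappa^2$, and let the integer $L$ exceed a suitable absolute constant. For each statement below there are arbitrarily large planar IC networks, with $\alpha=\beta=\Theta(n/L)$, on which it holds.

(i) All $p_e=1$, and positive utility against every ordinary attack requires $\Omega(cL)$ visible monitors.

(ii) Utility $1-\delta$ against every ordinary attack requires $\Omega(L\log\frac1\delta)$ visible monitors.

(iii) Utility above $1/2$ against a clairvoyant attacker requires $\Omega(c_1L\log L)$ visible monitors.
\end{theorem}
\emph{Proof:} Let $k$ be the number of monitors, and take $w$ even and large in terms of $c$, $L$ and $\delta$.

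(i) If $c_1\ge c_2$, take $c_1L$ disjoint directed paths of $w$ nodes, and $\beta=c_1w$. When $k\le c_1(L-1)$, there are $c_1$ unmonitored paths, and the attacker seeds their first nodes.

If $c_2>c_1$, take $L$ disjoint grids with $I_e=[0,1]$, and $\beta=w^2/2$. When $k\le c_2L/4$, some grid has at most $c_2/4$ monitors. The attacker blocks all edges entering them and seeds an unmonitored column. All unmonitored rows become infected, and there are at least $w/2$ of them.

(ii) Take $L$ disjoint grids with $p_e=3/4$, and $\beta=\lceil\kappa w^2\rceil$. If $k<\frac L8\log_2(\kappa/\delta)$, apply Lemma~\ref{lem:grid} to a grid with at most $k/L$ monitors. One seed then wins with probability greater than $\delta$.

(iii) Take $c_1L$ disjoint grids with $p_e=3/4$, and $\beta=c_1\lceil\kappa w^2\rceil$. Put $j=\frac1{16}\log_2L$ and suppose $k\le c_1Lj/2$. At least half of the grids have at most $j$ monitors. In each of these, independently, the event of Lemma~\ref{lem:grid} occurs with probability at least $\kappa/\sqrt L$. The number of occurrences has mean at least $\kappa c_1\sqrt L/2\ge8c_1$, and its variance is at most its mean. By Chebyshev's inequality it is at least $c_1$ with probability at least $1/2$. In that case the attacker seeds $c_1$ of these grids and wins. $\Box$

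For bounded $D$, part (i) matches Theorem~\ref{thm:det}(i). Parts (ii) and (iii) together match Theorem~\ref{thm:random} for clairvoyant attackers with $c_2=O(c_1)$. Finally, we show that the restriction on the network is needed. The proof uses the standard encoding of a set system in a graph.

\begin{theorem}\label{thm:minor}
Let $\mathcal C$ be a class of undirected graphs closed under subdividing edges. Consider IC networks with $n\ge4$ nodes and underlying graph in $\mathcal C$, with $c_1=1$, $c_2=0$ and $\alpha=\beta=\lceil n/3\rceil$. A bounded number of visible monitors achieves utility $1/2$ on all these networks if and only if $\mathcal C$ excludes some minor.
\end{theorem}
\emph{Proof:} If $\mathcal C$ excludes a minor, apply Theorem~\ref{thm:random}. Otherwise fix $k$ and build a digraph $H$ as follows. Take $2k$ \emph{arms}, each a large binary in-tree with one extra edge leaving its root. For each set $K$ of $k$ arms, take $k+1$ binary out-trees with $k$ leaves each. In each such out-tree, join the $k$ leaves to previously unused leaves of the $k$ arms of $K$, one per arm.

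The underlying graph of $H$ has maximum degree at most $3$ and is a minor of some graph in $\mathcal C$. That graph, say with $n_0$ nodes, therefore contains a subdivision of it. Orient the subdivision as in $H$ and give its edges probability $1$. Orient all other edges arbitrarily and give them probability $0$. Add $n_0$ further subdivision nodes on the extra edge of each arm, so that $n=(2k+1)n_0$.

Any $k$ monitors miss some set $K$ of $k$ arms. They also miss one of the $k+1$ out-trees for $K$, together with its paths to the arms. Seeding the root of that out-tree infects at least $kn_0\ge n/3$ nodes and no monitor. $\Box$

\section{Conclusion}
On networks that exclude a minor, the possible outbreaks under fixed delays have VC-dimension linear in the total number of seeds and manipulated edges. For $c_1<\beta\le\alpha$, the number of visible monitors needed is therefore bounded in terms of the attacker's budget, the tolerated fraction $\beta/n$ and the error probability. Three questions remain open. We do not know whether the factor $\log(2n/\beta)$ is needed against ordinary attackers in the IC model. Our proof of Theorem~\ref{thm:det} shows existence, and gives no algorithm that is polynomial in both $n$ and $c$. Finally, the largest possible dimension on $K_h$-minor-free networks lies between $c(h-2)$ and $O(ch^2\log h)$.

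\begin{thebibliography}{99}\small
\bibitem{anand} A. Anand, E. Lee, J. Li, and T. Saranurak. All-subsets important separators with applications to sample sets, balanced separators and vertex sparsifiers in directed graphs. arXiv:2504.20027, 2025.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{bousquet} N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, W. Lochet, C. Muller, and F. Pirot. Packing and covering balls in graphs excluding a minor. \emph{Combinatorica}, 41, 2021.
\bibitem{bt} N. Bousquet and S. Thomass\'e. VC-dimension and Erd\H{o}s--P\'osa property. \emph{Discrete Math.}, 338, 2015.
\bibitem{browne} R. Browne and H.-C. Chang. Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219, 2026.
\bibitem{chepoi} V. Chepoi, B. Estellon, and Y. Vax\`es. Covering planar graphs with a fixed number of balls. \emph{Discrete Comput. Geom.}, 37, 2007.
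\bibitem{clarkson} K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.
\bibitem{csikos} M. Csik\'os, A. Kupavskii, and N. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.
\bibitem{even} G. Even, D. Rawitz, and S. Shahar. Hitting sets when the VC-dimension is small. \emph{Inform. Process. Lett.}, 95, 2005.
\bibitem{feige} U. Feige and M. Mahdian. Finding small balanced separators. In \emph{STOC}, 2006.
\bibitem{grimmett} G. Grimmett. \emph{Percolation}. Springer, second edition, 1999.
\bibitem{haghtalab} N. Haghtalab, A. Laszka, A. Procaccia, Y. Vorobeychik, and X. Koutsoukos. Monitoring stealthy diffusion. \emph{Knowl. Inf. Syst.}, 52:657--685, 2017.
\bibitem{hw} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem{hekempe} X. He and D. Kempe. Stability of influence maximization. In \emph{KDD}, 2014.
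\bibitem{kz} A. Karczmarz and D. W. Zheng. Subquadratic algorithms in minor-free digraphs: (weighted) distance oracles, decremental reachability, and more. arXiv:2410.12003, 2024.
\bibitem{kkt} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{kleinberg} J. Kleinberg. Detecting a network failure. \emph{Internet Math.}, 1, 2003.
\bibitem{kostochka} A. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. \emph{Combinatorica}, 4, 1984.
\bibitem{le} H. Le and C. Wulff-Nilsen. VC set systems in minor-free (di)graphs and applications. In \emph{SODA}, 2024.
\bibitem{matousek} J. Matou\v{s}ek. Lower bounds on the transversal numbers of $d$-intervals. \emph{Discrete Comput. Geom.}, 26, 2001.
\bibitem{pyrga} E. Pyrga and S. Ray. New existence proofs for $\epsilon$-nets. In \emph{SoCG}, 2008.
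\bibitem{tang} S. Tang. Towards robust monitoring of stealthy diffusion. arXiv:1804.05932, 2018.
\bibitem{thomason} A. Thomason. An extremal function for contractions of graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.
\end{thebibliography}

\end{document}
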